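\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\smax}{\sigma_{\max}}
\allowdisplaybreaks

\begin{document}
\title{A Short Stability Proof for Sparse Packetized Predictive Control of
Disturbed Linear Plants Under Bounded Data Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives self-contained proofs of the two practical stability theorems
of Barforooshan, Nagahara and {\O}stergaard for sparse packetized predictive
control (PPC). As in their work, the plant is linear, reachable and
single-input, the disturbance is bounded, the first packet arrives, every run
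of dropouts is shorter than the horizon, and the terminal weight solves a
Riccati equation. The main simplification concerns $\ell^2$-constrained
$\ell^0$ sparse PPC. We observe that the constraint itself bounds every
predicted state, so stability follows from the triangle inequality without any
description of the feasible packets. The argument recovers the original bound
on the state. It also applies whenever the slack $\xi$ of the constraint and
the state weight $Q$ satisfy $0\le\xi<Q$, and an example shows that stability
can fail at $\xi=Q$. For unconstrained $\ell^1$-$\ell^2$ sparse PPC, we
condense the known value-function argument, repair two of its steps, and obtain
the original bound with one term halved.
\end{abstract}

\section{Introduction}
A networked control system (NCS) has to function even when some of its messages
are lost \cite{zhang2013}. Packetized predictive control (PPC) meets this
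requirement by sending a whole sequence of planned inputs, on which the
actuator can draw during an outage \cite{quevedo2007}. When outages have
bounded length, stability can be studied by following a Lyapunov function from
one successful transmission to the next \cite{quevedo2011}.

Packets with many zero entries are cheap to encode and let the actuator rest,
which is also the aim of maximum hands-off control \cite{nagahara2016}. Sparse
PPC produces them by $\ell^1$-$\ell^2$ optimization \cite{nagahara2011} or by
$\ell^2$-constrained $\ell^0$ optimization \cite{nagahara2012}. Both designs
are analyzed for disturbance-free plants in \cite{nagahara2014}, and delays are
added in \cite{barforooshan2019}. For bounded disturbances, Barforooshan,
Nagahara and {\O}stergaard \cite{source} give explicit ultimate bounds for both
designs; see also \cite{barforooshan2022}.

The proof of the $\ell^0$ result \cite[Theorem~1]{source} follows the route of
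\cite{nagahara2014}. A feasible packet is written as the least-squares packet
plus an error. The error is converted into a perturbation of a linear feedback
loop, estimated at each step, and summed along the horizon. This takes
Lemmas~2--5 of \cite{source}, which rest on Lemmas~10, 11 and 13 of
\cite{nagahara2014}.

In this paper, we show that this decomposition can be dispensed with. Our first
contribution, under the assumptions of \cite{source}, is a direct proof of the
$\ell^0$ result. By Bellman's inequality, the quadratic cost of any packet
dominates each state that the packet predicts. The constraint on that cost is
therefore already a contraction estimate. The second contribution is a
by-product: the design condition of \cite{source} can be relaxed to
$0\le\xi<Q$, where $\xi$ is the slack of the constraint and $Q$ is the state
weight. The third contribution is a complete proof of the $\ell^1$-$\ell^2$
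result \cite[Theorem~2]{source}. Here we keep the value function and the test
packets of \cite{nagahara2014}, so the route is not new. We replace an invalid
step in \cite{source} by a triangle inequality, and we justify a constant that
the earlier argument does not deliver.

Section~II fixes the notation and Section~III describes the control loop.
Sections~IV and V treat the $\ell^0$ and $\ell^1$-$\ell^2$ designs,
respectively. Section~VI contains two examples and Section~VII concludes. The
Appendix deals only with the constant just mentioned.

\section{Notation}
We write $\mathbb N_0=\{0,1,\dots\}$. For vectors and sequences,
$\norm{\cdot}_1$ and $\norm{\cdot}_2$ are the usual norms, and
$\norm{\cdot}_0$ counts the non-zero entries. Symmetric matrices are compared
as quadratic forms, and $\norm{z}_W\triangleq\sqrt{z^\top Wz}$ for $W\ge0$.
The symbols $\lmin$, $\lmax$ and $\smax$ stand for the extreme eigenvalues and
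the largest singular value.

\section{PPC for Disturbed Linear Plants}
Consider the plant
\begin{equation}\label{plant}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k\in\mathbb N_0,
\end{equation}
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R$, $\norm{w(k)}_2\le W_m$, and
$(A,B)$ is reachable. At time $k$, the controller sends a packet
$U(x(k))=[u_0\ \dots\ u_{N-1}]^\top$. The actuator applies entry $u_i$ of the
latest packet it has received, where $i\ge0$ is the age of that packet. The
following assumption is in force throughout.

\begin{assumption}\label{ass}
The packet sent at time $0$ arrives, and at most $N-1$ packets in a row are
lost.
\end{assumption}

\begin{definition}
The loop is practically stable if $\limsup_{k\to\infty}\norm{x(k)}_2$ has a
finite bound that is independent of $x(0)$ and of the admissible disturbance
and dropout sequences.
\end{definition}

The limits written in \cite{source} need not exist, and we read them as upper
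limits.

A state $x$ and a packet $U$ determine the predictions $\tilde x_0=x$,
$\tilde x_{i+1}=A\tilde x_i+Bu_i$. Thus
$\tilde x_{i+1}=A^{i+1}x+\Gamma_iU$, where
$\Gamma_i\triangleq[A^iB\ \dots\ B\ 0\ \dots\ 0]$. Given weights $P,Q>0$, let
$\Gamma$ and $\Lambda$ stack the blocks $\Gamma_i$ and $A^{i+1}$, $0\le i<N$.
Put $\hat Q\triangleq\mathrm{diag}\{Q,\dots,Q,P\}$,
$M\triangleq\hat Q^{1/2}\Gamma$ and $K\triangleq-\hat Q^{1/2}\Lambda$. Then $M$
has full column rank, since $B\ne0$, and
\begin{equation}\label{cost}
\norm{MU-Kx}_2^2=\sum_{j=1}^{N-1}\norm{\tilde x_j}_Q^2+\norm{\tilde x_N}_P^2 .
\end{equation}

In both designs, $P>0$ solves the Riccati equation
\begin{equation}\label{riccati}
P=A^\top PA-A^\top PB(B^\top PB+r)^{-1}B^\top PA+Q
\end{equation}
for some $r\ge0$. With $F\triangleq-(B^\top PB+r)^{-1}B^\top PA$, the usual
completion of the square gives, for all $z$ and $u$,
\begin{multline}\label{square}
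\norm{z}_Q^2+ru^2+\norm{Az+Bu}_P^2\\
=\norm{z}_P^2+(B^\top PB+r)(u-Fz)^2 .
\end{multline}

If a packet computed at $x=x(t)$ is used for $i$ steps, then
\begin{equation}\label{split}
x(t+i)=\tilde x_i+g_i,\quad
g_i\triangleq\sum_{l=0}^{i-1}A^lw(t+i-1-l).
\end{equation}
As in \cite{quevedo2011,nagahara2014,source}, it is enough to study a single
packet.

\begin{lemma}\label{iterate}
Let $L:\mathbb R^n\to[0,\infty)$, $0\le\theta<1$ and $d\ge0$. Suppose that
$L(\tilde x_i+g_i)\le\theta L(x)+d$ for $1\le i\le N$, for every $x$, every
packet that the controller may send at $x$, and all admissible disturbances.
Then
\[
L(x(k))\le\theta^{\lceil k/N\rceil}L(x(0))+\frac{d}{1-\theta},
\qquad k\in\mathbb N_0 .
\]
\end{lemma}
\begin{proof}
The case $k=0$ is clear. For $k\ge1$, let $t$ be the last reception time before
$k$. Then $k-t\le N$, so $L(x(k))\le\theta L(x(t))+d$ by \eqref{split}. The
claim follows by induction, since $\lceil t/N\rceil+1\ge\lceil k/N\rceil$.
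\end{proof}

\section{$\ell^2$-Constrained $\ell^0$ Sparse PPC}
In this design \cite[Eq.~(6)]{source}, $r=0$ and the controller minimizes
$\norm{U}_0$ over
\begin{equation}\label{feasible}
\mathcal U(x)\triangleq\{U\in\mathbb R^N:\norm{MU-Kx}_2\le\norm{x}_\Pi\},
\end{equation}
where $\Pi\triangleq P-Q+\xi$ and $\xi\ge0$ is a slack matrix. By
\eqref{square}, the packet defined by $u_j=F\tilde x_j$ gives \eqref{cost} the
value $\norm{x}_P^2-\norm{x}_Q^2$. Hence $P\ge Q$, and $\mathcal U(x)$ is
non-empty. Our proof rests on the following observation.

\begin{lemma}\label{key}
Let $P>0$ solve \eqref{riccati} with $r=0$. For all $x$ and $U$,
\[
\norm{\tilde x_i}_P\le\norm{MU-Kx}_2,\qquad 1\le i\le N .
\]
\end{lemma}
\begin{proof}
Identity \eqref{square} yields Bellman's inequality
$\norm{\tilde x_j}_P^2\le\norm{\tilde x_j}_Q^2+\norm{\tilde x_{j+1}}_P^2$.
Therefore
$\norm{\tilde x_i}_P^2\le\sum_{j=i}^{N-1}\norm{\tilde x_j}_Q^2
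+\norm{\tilde x_N}_P^2$, which is a tail of the sum \eqref{cost}.
\end{proof}

\begin{theorem}\label{th0}
Let $Q>0$, let $P>0$ solve \eqref{riccati} with $r=0$, and let $0\le\xi<Q$.
Choose $\theta\in[0,1)$ with $\Pi\le\theta^2P$, as is possible because
$\Pi<P$. If every transmitted packet is feasible, then
\begin{equation}\label{iss}
\norm{x(k)}_P\le\theta^{\lceil k/N\rceil}\norm{x(0)}_P+\frac{D}{1-\theta}
\end{equation}
for all $k\in\mathbb N_0$, where
$D\triangleq W_m\sum_{l=0}^{N-1}\smax(P^{1/2}A^l)$. In particular, the loop is
practically stable.
\end{theorem}
\begin{proof}
Lemma~\ref{key}, \eqref{feasible} and the triangle inequality give
\[
\norm{\tilde x_i+g_i}_P\le\norm{x}_\Pi+D\le\theta\norm{x}_P+D .
\]
Apply Lemma~\ref{iterate} with $L=\norm{\cdot}_P$.
\end{proof}

This finishes the stability analysis. To recover \cite[Theorem~1]{source}
exactly, we translate \eqref{iss} into the constants used there:
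\begin{align*}
\varphi_1&\triangleq\sqrt{1-\lmin(QP^{-1})}\in[0,1),\\
c_1&\triangleq\max_{0\le i<N}
 \lmax\big(\Gamma_i^\top P\Gamma_i(M^\top M)^{-1}\big),\\
\varepsilon_N(W_m)&\triangleq\Big[1+\sum_{l=0}^{N-1}\smax(BFA^l)\Big]W_m .
\end{align*}

\begin{corollary}\label{cor}
Let $Q>0$, let $P>0$ solve \eqref{riccati} with $r=0$, and let $\xi\ge0$
satisfy
\begin{equation}\label{old}
\delta\triangleq\sqrt{c_1\lmax(\xi)/\lmin(P)}<(1-\varphi_1)^2 .
\end{equation}
Under $\ell^2$-constrained $\ell^0$ sparse PPC, the state is bounded and
$\limsup_{k\to\infty}\norm{x(k)}_2\le\Psi_1$, where
\[
\Psi_1\triangleq\frac{\sqrt{\lmax(P)}\,\varepsilon_N(W_m)}
{(1-\varphi_1)^2\sqrt{\lmin(P)}-\sqrt{c_1\lmax(\xi)}} .
\]
\end{corollary}
\begin{proof}
For $U=[0\ \dots\ 0\ 1]^\top$ we have $\norm{\Gamma_{N-1}U}_P=\norm{MU}_2$, so
$c_1\ge1$ and $\xi\le\delta^2P$. Also $P-Q\le\varphi_1^2P$. Hence
$\Pi\le\theta^2P$ for $\theta\triangleq\varphi_1+\delta<1$. In particular
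$\xi<Q$, and Theorem~\ref{th0} applies.

By \eqref{square},
$\norm{(A+BF)z}_P=\norm{z}_{P-Q}\le\varphi_1\norm{z}_P$. Writing
$A=(A+BF)-BF$, as in \cite{source}, we see that
$d_l\triangleq\smax(P^{1/2}A^l)$ obeys
$d_{l+1}\le\varphi_1d_l+d_0\smax(BFA^l)$. Summation gives
$(1-\varphi_1)D\le\sqrt{\lmax(P)}\,\varepsilon_N(W_m)$. Insert this in
\eqref{iss}, and use $(1-\varphi_1)(1-\theta)\ge(1-\varphi_1)^2-\delta$ and
$\norm{z}_P\ge\sqrt{\lmin(P)}\norm{z}_2$.
\end{proof}

\begin{remark}\label{remc}
Lemma~\ref{key} with $x=0$ shows that $c_1\le1$. The constant $c_1$ of
\cite{nagahara2012,nagahara2014,source} is therefore always equal to $1$. For
$W_m=0$, Theorem~\ref{th0} also contains the asymptotic stability result
\cite[Theorem~14]{nagahara2014}, whose hypothesis implies
$\xi<(1-\varphi_1^2)P\le Q$.
\end{remark}

\begin{remark}
Since only feasibility is used, Theorem~\ref{th0} covers packets computed by
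orthogonal matching pursuit. This point is made for disturbance-free plants in
\cite[Theorem~5.1]{nagahara2012}. The general principle that feasibility can
suffice for stability in predictive control goes back at least to
\cite{scokaert1999}.
\end{remark}

\section{Unconstrained $\ell^1$-$\ell^2$ Sparse PPC}
Let $\nu>0$. The packet $U(x)$ is now the minimizer of
\[
J(x,U)\triangleq\norm{MU-Kx}_2^2+\norm{x}_Q^2+\nu\norm{U}_1,
\]
and $V(x)$ denotes the minimum. With
$M^\dagger\triangleq(M^\top M)^{-1}M^\top$, the least-squares packet
$U^*\triangleq M^\dagger Kx$ gives \eqref{cost} the value
$\norm{x}_{\Pi^*}^2$, where $\Pi^*\triangleq K^\top(I-MM^\dagger)K$. (In
\cite{source}, the last factor of $\Pi^*$ is misprinted as $M$, and $\nu$ is
also written $\mu$.) Define
\begin{gather*}
q\triangleq\lmin(Q),\qquad s\triangleq\lmax(\Pi^*)+\lmax(Q),\\
\alpha\triangleq\nu\sqrt{\kappa}\,\smax(M^\dagger K),\qquad
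\varphi\triangleq1-\frac{q}{\alpha+s},\\
\chi\triangleq\lmax(Q)+\lmax(K^\top K),\qquad
\omega\triangleq\frac{\sqrt q}{2(1-\sqrt\varphi)},\\
\gamma_N(W_m)\triangleq W_m\sum_{l=0}^{N-1}\smax(A^l),
\end{gather*}
where $\kappa\in\{N,n\}$.

The parameter $\kappa$ needs a word of explanation. Both \cite{source} and
\cite{nagahara2014} print $\kappa=n$. However, the proof of
\cite[Lemma~5]{nagahara2014} applies the Cauchy--Schwarz inequality to
$U^*\in\mathbb R^N$, which yields $\kappa=N$. We prove the theorem for both
values. A reader who regards $\sqrt n$ as a misprint does not need the
Appendix.

\begin{lemma}\label{value}
Let $P>0$ solve \eqref{riccati} with $r=\nu^2N/\zeta$, where $\zeta>0$, and let
$\tilde x_i$ be the predictions under $U(x)$. For all $x,g\in\mathbb R^n$ and
$1\le i\le N$,
\begin{align}
V(\tilde x_i)&\le V(x)-q\norm{x}_2^2+\zeta/4,\label{decrease}\\
\sqrt{V(x+g)}&\le\sqrt{V(x)}+\sqrt\chi\,\norm{g}_2,\label{lipschitz}\\
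V(x)&\le(\alpha+s)\norm{x}_2^2+\omega^2.\label{upper}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{decrease} we use the standard shift, as in
\cite[Lemma~7]{nagahara2014}. Given any pair $(z,U)$, let $u_N$ be $F$ times
its last predicted state, and put $U'=[u_1\ \dots\ u_N]^\top$. By
\eqref{square},
\begin{multline*}
J(Az+Bu_0,U')-J(z,U)\\
=-\norm{z}_Q^2-\nu|u_0|+\nu|u_N|-ru_N^2 .
\end{multline*}
The last two terms add up to at most $\nu^2/(4r)=\zeta/(4N)$. Shifting $i$
times from $(x,U(x))$ proves \eqref{decrease}.

Next, $\sqrt{J(x,U)}$ is the Euclidean norm of the vector
$(MU-Kx,\,Q^{1/2}x,\,\sqrt{\nu\norm{U}_1})$. Keep $U=U(x)$ fixed and replace
$x$ by $x+g$. The vector moves by at most $\sqrt\chi\,\norm{g}_2$, which proves
\eqref{lipschitz}.

Finally, $V(x)\le J(x,U^*)\le s\norm{x}_2^2+\nu\norm{U^*}_1$, so \eqref{upper}
follows from
\begin{equation}\label{l1}
\nu\norm{U^*}_1\le\alpha\norm{x}_2^2+\omega^2 .
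\end{equation}
For $\kappa=N$, we have
$\nu\norm{U^*}_1\le\alpha\norm{x}_2\le\alpha\norm{x}_2^2+\alpha/4$ and
$\alpha\le q/(1-\varphi)\le4\omega^2$. For $\kappa=n$, \eqref{l1} is proved in
the Appendix.
\end{proof}

\begin{theorem}\label{th1}
Let $Q>0$, $\nu>0$ and $\zeta>0$, and let $P>0$ solve \eqref{riccati} with
$r=\nu^2N/\zeta$. Under unconstrained $\ell^1$-$\ell^2$ sparse PPC, the state
is bounded and, for either value of $\kappa$,
\begin{multline}\label{bound}
\limsup_{k\to\infty}\norm{x(k)}_2\\
\le\frac{1}{1-\sqrt\varphi}\bigg[\frac12+\frac12\sqrt{\frac{\zeta}{q}}
+\sqrt{\frac{\chi}{q}}\,\gamma_N(W_m)\bigg].
\end{multline}
\end{theorem}
\begin{proof}
Let $L\triangleq\max\{\sqrt V-\omega,0\}$. By \eqref{decrease}, \eqref{upper}
and $V\le(L+\omega)^2$,
\begin{align*}
V(\tilde x_i)&\le\varphi V(x)+(1-\varphi)\omega^2+\zeta/4\\
&\le\big(\sqrt\varphi\,L(x)+\omega+\sqrt\zeta/2\big)^2 .
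\end{align*}
Since $\norm{g_i}_2\le\gamma_N(W_m)$, inequality \eqref{lipschitz} gives
\[
L(\tilde x_i+g_i)\le\sqrt\varphi\,L(x)+\sqrt\zeta/2+\sqrt\chi\,\gamma_N(W_m).
\]
Apply Lemma~\ref{iterate}, and use
$\sqrt q\,\norm{x}_2\le\sqrt{V(x)}\le L(x)+\omega$.
\end{proof}

\begin{remark}
The bound of \cite[Theorem~2]{source} is \eqref{bound} with $\kappa=n$ and with
the middle term doubled, so that theorem follows. In the proof of
\cite[Lemma~7]{source}, estimate \eqref{lipschitz} is reached through
$\sqrt\chi\norm{y}_2-\sqrt q\norm{z}_2\le\sqrt\chi\norm{y-z}_2$. This fails for
$y=z\ne0$ whenever $\chi>q$. The argument in Lemma~\ref{value} avoids that
step.
\end{remark}

\section{Examples}
We first compare the two design conditions of Section~IV on the double
integrator
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I .
\]
For $r=0$, equation \eqref{riccati} is solved by
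$P=I+\frac{1+\sqrt5}{2}[1\ 1]^\top[1\ 1]$, whose eigenvalues are $1$ and
$2+\sqrt5$. Thus $\varphi_1^2=3-\sqrt5$, and by Remark~\ref{remc} condition
\eqref{old} reads $\lmax(\xi)<(1-\varphi_1)^4\approx2.5\times10^{-4}$.
Theorem~\ref{th0} asks only for $\lmax(\xi)<1$.

The second example shows that $\xi<Q$ cannot in general be weakened to
$\xi\le Q$. Let $n=1$, $N\ge2$ and $A=B=Q=\xi=1$, so that $P=\Pi=1$. The packet
$[0\ {-x}\ 0\ \dots\ 0]^\top$ is feasible, while the zero packet is infeasible
for $x\ne0$. The former is therefore one of the $\ell^0$ minimizers. If the
controller always selects it and no packet is lost, then $u(k)=0$ for all $k$.
The constant disturbance $W_m>0$ then gives $x(k)=x(0)+kW_m$, which is
unbounded.

\section{Conclusion}
We have proved both stability theorems of \cite{source} under their original
assumptions and with their original bounds. For the $\ell^0$ design, Bellman's
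inequality replaces the perturbation analysis of feasible packets and extends
the admissible slack to $0\le\xi<Q$. For the $\ell^1$-$\ell^2$ design, three
estimates on the value function suffice.

\appendix[Proof of \eqref{l1} for $\kappa=n$]
Put $\rho\triangleq\sqrt{1-q/s}\le\sqrt\varphi$ and
$m\triangleq2n/(1-\rho)$. We shall prove the horizon-free estimate
\begin{equation}\label{nik}
\norm{U^*}_1^2\le4m\norm{U^*}_2^2 .
\end{equation}
To see that it suffices, let $X=1/(1-\sqrt\varphi)$ and $Y=1/(1-\rho)$. Partial
fractions give $2\alpha/q=2/(1-\varphi)-2/(1-\rho^2)\le X-Y$. By \eqref{nik},
\[
\nu\norm{U^*}_1\le\alpha\sqrt{8Y}\norm{x}_2\le\alpha\norm{x}_2^2+2\alpha Y,
\]
and $2\alpha Y\le q(X-Y)Y\le qX^2/4=\omega^2$. This is \eqref{l1}.

If $N\le4m$, and in particular if $N\le8n$, then \eqref{nik} follows from the
Cauchy--Schwarz inequality. If $n=1$, then
$U^*=[-Ax/B\ 0\ \dots\ 0]^\top$ and \eqref{nik} is again clear. Assume from now
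on that $n\ge2$ and $N>4m$. We split $U^*$ into two sequences that decay from
the two ends of the horizon. For one such sequence, an inequality of this order
is due to Baranov and Zarouf; see \cite{auxemery2026}. We need explicit
constants, and obtain them by a classical Bernstein--Walsh growth argument.

\emph{Step 1: the form of $U^*$.}
For $W>0$, define the symmetric matrix $\mathcal R(W)$ by
$z^\top\mathcal R(W)z=\norm{z}_Q^2+\min_u\norm{Az+Bu}_W^2$. This map is
continuous and monotone, and $\mathcal R(P)\le P$ by \eqref{square}. Its
iterates from $P$ thus decrease to a solution $P_0\ge Q$ of \eqref{riccati}
with $r=0$. By dynamic programming, the $N$th iterate is $Q+\Pi^*$, so
$P_0\le sI$. Let $F_0$ be the gain belonging to $P_0$, and put $A_0=A+BF_0$.
Since $A_0^\top P_0A_0=P_0-Q\le\rho^2P_0$, the eigenvalues
$\lambda_1,\dots,\lambda_n$ of $A_0$ have modulus at most $\rho$.

In the variables $e_i=u_i-F_0\tilde x_i$, we have
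$\tilde x_{i+1}=A_0\tilde x_i+Be_i$, and \eqref{square} for $P_0$ turns
\eqref{cost} into
\[
\norm{x}_{P_0-Q}^2+B^\top P_0B\sum_{i=0}^{N-1}e_i^2
+\norm{\tilde x_N}_{P-P_0}^2 .
\]
At the minimizer, differentiation gives $e_i=B^\top(A_0^\top)^{N-1-i}y$ for
some vector $y$. Let $G$ solve $G=A_0GA_0^\top+BB^\top$. Induction shows that
$\tilde x_i=A_0^iy'+G(A_0^\top)^{N-i}y$, where $y'=x-G(A_0^\top)^Ny$. Hence the
entries of $U^*$ are
\[
u_{k-1}=f_k+h_{N+1-k},\qquad1\le k\le N,
\]
where, for all $k\ge1$, $f_k=F_0A_0^{k-1}y'$ and
$h_k=y^\top A_0^{k-1}(A_0GF_0^\top+B)$.

\emph{Step 2: decay of $f$ and $h$.}
By Cramer's rule, $\sum_{k\ge1}f_kz^k=p(z)/\prod_j(1-\lambda_jz)$ for a
polynomial $p$ of degree at most $n$. The function
$p(z)/\prod_j(z-\bar\lambda_j)$ has the same modulus on $|z|=1$, and its
Laurent series in $|z|>\rho$ has no positive powers. Its mean square on any
circle $|z|=R>1$ is therefore at most $\norm{f}_2^2$. Take $R=(1-2/m)^{-1}$, so
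that $R\ge e^{2/m}$ and $\rho R<1$. On that circle, the identity
$|z-\bar\lambda_j|^2-|1-\lambda_jz|^2=(R^2-1)(1-|\lambda_j|^2)$ gives
\[
\bigg|\frac{z-\bar\lambda_j}{1-\lambda_jz}\bigg|
\le\frac{R-\rho}{1-\rho R}=\frac{n+\rho}{n-1}.
\]
As $\big(\frac{n+1}{n-1}\big)^n\le9$ for $n\ge2$, Parseval's identity yields
\begin{equation}\label{decay}
\sum_{k\ge1}e^{4k/m}f_k^2\le81\norm{f}_2^2 .
\end{equation}
The Cauchy--Schwarz inequality with weights $400+e^{4k/m}$ now gives
\begin{equation}\label{oneside}
\norm{f}_1^2\le481\norm{f}_2^2\int_0^\infty\frac{dt}{400+e^{4t/m}}
\le1.9\,m\norm{f}_2^2,
\end{equation}
because the integral equals $m\ln(401)/1600$ and $\ln401<6$. Both estimates
hold for $h$ by the same proof.

\emph{Step 3: the two parts are almost orthogonal.}
Let $E=\norm{f}_2^2+\norm{h}_2^2$. From \eqref{decay} and $N>4m$,
\begin{gather*}
\sum_{k>N}(f_k^2+h_k^2)\le81e^{-16}E,\\
2\sum_{k=1}^N|f_kh_{N+1-k}|\le81e^{-2(N+1)/m}E\le81e^{-8}E .
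\end{gather*}
Expanding the square gives
$\norm{U^*}_2^2\ge(1-81e^{-8}-81e^{-16})E\ge0.95E$. On the other hand,
\eqref{oneside} gives
$\norm{U^*}_1^2\le2\norm{f}_1^2+2\norm{h}_1^2\le3.8\,mE$. Together these prove
\eqref{nik}.\hfill$\square$

\end{document}
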